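# On the Full-Duplex Gain at Equilibrium in Optimally Priced Aloha Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— Full-duplex can at most double the peak throughput of an Aloha network, and never lowers it. We show that both statements fail by unbounded factors when users are selfish, even if the operator picks the best price and the best Nash equilibrium. We consider $n$ node pairs in the plane, with Rayleigh fading and decoding threshold $\theta$. The ratio of the full-duplex price to the half-duplex price is fixed in advance, at or above the value derived by Munari, Douros and Mähönen. For links of equal length, enabling full-duplex can multiply or divide the equilibrium throughput by a factor of order $\min\{n,\max\{1,1/\theta\}\}$, and by no more. This factor is linear in $n$ when $\theta\le 1/n$. For any fixed threshold, with unequal lengths, noise and perfect self-interference cancellation, the extreme factor is $\Theta(\log n)$ in both directions.

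## I. INTRODUCTION

The benefit of in-band full-duplex (FD) is usually expressed as a throughput gain over half-duplex (HD) operation. When a designer sets the Aloha access probabilities, this gain lies between one and two, and it has been computed for Poisson networks [2]. When users choose their own actions, the designer can only set prices. Munari, Douros and Mähönen [1] studied this case for two symmetric pairs. They showed that indifference among all actions forces the FD price to be $2\beta$ times the HD price, where $\beta$ measures the quality of self-interference cancellation. They also proved that such prices can make the best common access distribution a mixed Nash equilibrium (MNE). Larger topologies were left open.

This article determines, up to constant factors, how much of that guarantee survives in arbitrary planar networks, and what becomes of the FD gain. For equal link lengths and small decoding thresholds we build two networks. In the first, HD users deliver $\Omega(n)$ packets per slot at every equilibrium for a suitable price. Once FD is offered at a proportional price, they deliver $O(1)$ packets at every equilibrium and every price. In the second network the two technologies swap roles. A matching upper bound shows that small thresholds are necessary for this effect. For unequal lengths, we prove a tight logarithmic law at every fixed threshold, assuming noise and perfect cancellation.

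It is known that selfish use of FD can be inefficient [3], [4]. In particular, [3] exhibits a loss for two pairs without prices, and Theorem 1 below shows that pricing caps any two-pair loss at a constant. Braess-type paradoxes, where a better technology gives worse equilibria, appear for random access in [5]. Closest to our question, Dinitz and Parter [6] study power control and interference cancellation under fixed payoffs. They obtain a constant-factor loss affecting all equilibria, and a logarithmic loss for the worst equilibrium. Our separations are unbounded and persist at the best equilibrium under the best price. On the positive side, pricing attains the optimum in HD Poisson networks [7]. Ásgeirsson and Mitra [8] prove constant-factor efficiency for one-way links without fading, assuming a threshold of at least one and signals well above the noise. Our upper bound adapts their argument, and our examples show that both assumptions matter in the game of [1].

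## II. SYSTEM MODEL AND PRELIMINARIES

We use the model of [1] with $n$ pairs, whose nodes occupy distinct points of the plane. Node $v$ has mate $\bar v$, at distance $r(v)$. In each slot a pair waits, sends an HD packet in either direction, or sends both packets in FD mode. The transmit power is $P$, the noise power is $N$, the path-loss exponent is $\alpha\ge2$, and the decoding threshold is $\theta>0$. Set

$$\varphi(v)=e^{-\theta N r(v)^\alpha/P},\qquad \iota(u,v)=\frac{1}{1+\theta\,\big(r(v)/d(u,v)\big)^{\alpha}},$$

where $d$ is Euclidean distance. Pairs randomise independently, and $x(u)$ denotes the probability that $u$ transmits. Under independent Rayleigh fading, an HD packet addressed to $v$ succeeds with probability

$$p(v)=\varphi(v)\,\mathbb E\Big[\prod_u\iota(u,v)\Big],\tag{1}$$

where the product runs over the transmitting nodes of the other pairs. In FD mode, residual self-interference $\eta P$ multiplies this by $\beta=\exp(-\theta\eta r(v)^\alpha)$.

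We consider two settings, and $\beta$ is common to all pairs in each:

- *Equal lengths.* All pairs share the same $\varphi\in(0,1]$ and, as in [1], $\beta\in(1/2,1]$. We treat these two numbers as parameters. The game then depends on the positions only through ratios of distances.
- *Unequal lengths.* Lengths are arbitrary, $N>0$, and cancellation is perfect, so that $\beta=1$.

Waiting has utility $0$. The HD action $\bar v\to v$ has utility $p(v)-c_{hd}$, and FD has utility $\beta(p(v)+p(\bar v))-c_{fd}$. Prices are nonnegative and the same for all pairs. For $1\le\rho<\infty$, the *$\rho$-game at price $c$* has $c_{hd}=c$ and $c_{fd}=\rho c$. The rule of [1] is $\rho=2\beta$, and charging per packet is $\rho=2$. In the *HD game*, denoted by $\rho=\infty$, the FD action is removed.

The throughput $\mathcal T$ is the expected number of packets delivered per slot. Let $\mathcal T^*$ be its maximum over all profiles, and $\mathcal T^*_{hd}$ its maximum without FD. Replacing each FD action by a fair choice between the two HD actions shows that

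$$\mathcal T^*_{hd}\le\mathcal T^*\le 2\,\mathcal T^*_{hd}.\tag{2}$$

Let $\mathcal E_\rho$ be the supremum of $\mathcal T$ over all prices $c\ge0$ and all MNE of the $\rho$-game. Our object of study is the *equilibrium gain*

$$G_\rho=\mathcal E_\rho/\mathcal E_\infty .$$

Best responses in the $\rho$-game obey two rules.

**(R1)** *If $\rho\ge2\beta$ and $p(\bar u)<c$, then $x(u)=0$.* Indeed, $u\to\bar u$ has negative utility, and FD has utility at most $\beta(p(\bar u)-c)+\beta(p(u)-c)<\max\{0,p(u)-c\}$.

**(R2)** *If $\beta=1$, $\rho<\infty$ and $p(\bar u)>\rho c$, then $x(u)=1$.* Indeed, adding the packet of $u$ to an action that lacks it earns $p(\bar u)$ and costs at most $\rho c$.

Throughout, we write
$$m=\min\{n,\max\{1,1/\theta\}\}.$$

## III. THE FULL-DUPLEX GAIN AT EQUILIBRIUM

We begin with what pricing can always achieve.

*Theorem 1:* Let $1\le\rho\le\infty$ and $K=(1+3^\alpha)m$.

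(a) For equal lengths, every MNE of the $\rho$-game at price $\varphi/2$ has $\mathcal T\ge\mathcal T^*/(32K)$.

(b) For unequal lengths, there is a price at which every MNE has $\mathcal T\ge \mathcal T^*/\big(32K(J+1)\big)$, where $J=\lceil\log_2 2n\rceil$.

*Proof:* Take a nonempty class of pairs whose values $\varphi(v)$ lie in $[f,2f]$. Among pure HD profiles in which only this class transmits, take one of maximum throughput $H$. Let $V$ be its set of receivers and $t_v\le2f$ their success probabilities, so that $H=\sum_{v\in V}t_v$. We show that every MNE of the whole network at price $f/2$ has $\mathcal T\ge H/(16K)$.

For any point $z$, put
$$a(z,v)=\frac1{1+(d(z,v)/r(v))^\alpha/\theta},$$
so that $a=1-\iota$. Silencing a sender $u$ of the chosen profile raises each other $t_v$ to $t_v/\iota(u,v)\ge t_v(1+a(u,v))$. By optimality,

$$\sum_{v\in V\setminus\{\bar u\}}t_v\,a(u,v)\le t_{\bar u}\le 2f.\tag{3}$$

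Following [8], we compare a point $z$ with the sender $u$ nearest to it. For each $v\in V$,
$$d(u,v)\le d(\bar v,z)+d(z,v)\le r(v)+2d(z,v).$$
With $y=d(z,v)/r(v)$, convexity gives $(1+2y)^\alpha\le3^{\alpha-1}(1+2y^\alpha)$. Hence
$$\frac1{a(u,v)}\le1+\frac{3^{\alpha-1}(1+2y^\alpha)}{\theta}\le\frac{3^\alpha\max\{1,1/\theta\}}{a(z,v)}.$$
By (3), the sum $\sum_{v\in V} t_va(z,v)$ is at most $2f(1+3^\alpha\max\{1,1/\theta\})$. It is also at most $2fn$. Therefore

$$\sum_{v\in V}t_v\,a(z,v)\le2fK\quad\text{for every }z.\tag{4}$$

Now fix an MNE at price $f/2$, with utilities $U_i\ge0$ and total expected payment $W$. The pair containing $v\in V$ could play $\bar v\to v$. By (1), its utility is thus at least $f/2-f\sum_ux(u)a(u,v)$. Multiply by $t_v/(2f)\le1$ and sum over $V$, which contains at most one node per pair. Using (4),
$$\sum_iU_i\ge \frac H4-fK\sum_ux(u).$$
Each active pair pays at least $f/2$ and has at most two transmitters, so $W\ge(f/4)\sum_ux(u)$. Since $\mathcal T=\sum_iU_i+W$, we obtain $H/4\le4K\mathcal T$, as claimed.

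Part (a) follows from (2), taking all pairs and $f=\varphi$. For (b), let $\varphi^*=\max_v\varphi(v)$ and form the classes $2^{-j}\varphi^*<\varphi(v)\le2^{1-j}\varphi^*$ for $1\le j\le J$, with optima $H_j$. The remaining pairs contribute at most $n2^{-J}\varphi^*\le H_1$ to any HD profile. Thus $\mathcal T^*_{hd}\le(J+1)\max_jH_j$, and we use the price of the best class. ∎

Both $\mathcal E_\rho$ and $\mathcal E_\infty$ are at most $\mathcal T^*$. Theorem 1 therefore bounds $G_\rho$ and $1/G_\rho$ by $O(m)$ for equal lengths, and by $O(m\log 2n)$ for unequal lengths. We now turn to matching examples.

### A. On Links of Equal Length

*Theorem 2:* Fix $\alpha\ge2$, $\beta\in(1/2,1]$ and $\rho\in[2\beta,\infty)$. There are constants $\varepsilon,C>0$, depending only on these parameters, such that the following networks exist for every integer $k\ge1$, every $\theta\le\varepsilon/k$ and every $\varphi$. Each has at most $k+6$ pairs, all of equal length.

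(a) *Loss.* At some price, every MNE of the HD game has $\mathcal T\ge k\varphi/4$. With FD available and any prices satisfying $c_{fd}\le\rho c_{hd}$, every MNE has $\mathcal T\le C\varphi$.

(b) *Gain.* At some price, every MNE of the $\rho$-game has $\mathcal T\ge k\varphi/C$. At every price, every MNE of the HD game has $\mathcal T\le C\varphi$.

(c) *Failure of all prices.* We have $\mathcal T^*\ge k\varphi/2$, but every MNE has $\mathcal T\le C\varphi$, for all prices and with or without FD.

The idea is to let one pair, the *jammer*, decide the fate of $k$ parallel links by its choice of direction. A second pair, the *controller*, interferes with the jammer just enough to make that choice depend on whether FD is available.

*Proof:* Rescale so that link lengths and $\varphi$ equal $1$. The construction uses constants $q,b,g,h,\gamma\in(0,1)$, chosen below from $\beta$ and $\rho$ alone, with $q\le1/2$. We then take $\varepsilon$ small enough for the finitely many comparisons that follow. Note that $\theta\le\varepsilon$.

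*Topology.* Two nodes at distance $D(t)=(\theta t/(1-t))^{1/\alpha}$ have $\iota=t$. Let $O_1,\dots,O_4$ be the corners of a unit square in cyclic order, and let $e_j$ be the outward unit vector along the diagonal at $O_j$. The pairs are:

- the *bundle* $(A_i,B_i)$, $1\le i\le k$, with $A_i=B_i+O_1-O_2$;
- the *jammer* $(X,X')$, with $X=O_2$ and $X'=O_3$;
- the *controller* $(Z,Z')$, with $Z'=Z+O_4-O_3$;
- four *blockers* $(Y_j,Y_j')$, with $Y_j'=Y_j+e_j$ and $Y_1=O_1$.

Place $Y_2$ at distance $D(q)$ from $X$. Put the $B_i$ on a very short arc, containing $X$, of the circle of radius $D(q)$ about $Y_2$. Choose this arc and the nodes $Z,Y_3,Y_4$ so that the following relations hold.

| Corner | Nodes | Interference factors |
|---|---|---|
| 1 | $A_1,\dots,A_k,Y_1$ | $\iota\le\theta$ between any two |
| 2 | $B_1,\dots,B_k,X,Y_2$ | $\iota=q$ between $Y_2$ and each other node; $\iota\le\theta$ among the others |
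| 3 | $X',Z,Y_3$ | $\iota(Y_3,X')=b$, $\ \iota(Y_3,Z)=g$, $\ \iota(Z,X')=\gamma$ |
| 4 | $Z',Y_4$ | $\iota(Y_4,Z')=h$ |

The triangle at corner 3 exists because the two largest of $b,g,\gamma$ will be equal. For small $\varepsilon$, every node in the table lies within $0.01$ of its corner. The nodes $Y'_j$ belong to no corner.

*Distant interference.* Nodes that do not share a corner are more than $1/2$ apart, so their factor is at least $1/(1+2^\alpha\theta)$. There are at most $14k$ nodes. Hence the product of all such factors at any receiver is at least $1-\delta$, where $\delta=14\cdot2^\alpha\varepsilon<1/4$. Let $\ell(v)$ be the value of (1) counting only interferers at the corner of $v$, with $\ell(Y_j')=1$. Then

$$(1-\delta)\,\ell(v)\le p(v)\le\ell(v).\tag{5}$$

*Blockers.* Up to an error of $0.03$, the distances from the two nodes of blocker $j$ are as follows.

| | Own corner | Adjacent corner | Opposite corner | Adjacent $Y_l'$ | Opposite $Y'_l$ |
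|---|---|---|---|---|---|
| $Y_j$ | 0 | 1 | 1.41 | 1.85 | 2.41 |
| $Y_j'$ | 1 | 1.85 | 2.41 | 2.41 | 3.41 |

Thus $p(Y_j')>p(Y_j)$ whenever some other pair transmits with positive probability. If also $p(Y_j')>c_{hd}$, then $Y_j\to Y_j'$ beats both waiting and $Y_j'\to Y_j$, so $x(Y_j)=1$. When $c_{hd}\le1/2$, no blocker waits, by (5). Therefore, in every MNE,

$$c_{hd}\le1/2\quad\Longrightarrow\quad x(Y_j)=1\text{ for all }j.\tag{6}$$

When all $Y_j$ transmit, the first table gives

$$\begin{gathered}\ell(A_i)\le\theta,\qquad \ell(B_i)\le q,\qquad\ell(X)\le q,\\ \ell(X')=b\big(1-(1-\gamma)x(Z)\big),\qquad \gamma g\le\ell(Z)\le g,\qquad\ell(Z')=h.\end{gathered}\tag{7}$$

A node among $X,B_1,\dots,B_k$ has $\ell=q$ if the others in this list are silent. The next lemma, proved in the Appendix, rules out good equilibria at high prices, where the blockers might wait.

*Lemma 1:* There is a constant $C_0=C_0(\alpha)$ such that, for small $\varepsilon$ and any prices, with or without FD, every MNE in which the bundle has throughput above $C_0$ satisfies $c_{hd}\le q$ and $x(X)<1$.

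The six other pairs deliver at most $12$ packets. To prove $\mathcal T\le C_0+12$, it is thus enough to assume $c_{hd}\le q$, so that (6) and (7) apply, and to deduce $x(X)=1$.

*Part (a).* Choose
$$b=\gamma=\frac12,\qquad q=\frac{2\beta+1}8,\qquad \sigma=\frac\beta4-(1-\beta)q,\qquad h=\frac\sigma{8\rho},\qquad g=\frac h2.$$
Then $1/4<q\le3/8$ and $\sigma=(2\beta-1)(\beta+1)/8>0$.

Consider an MNE of the HD game at price $c=h/2$. By (5)–(7):

1. $p(Z')\ge(1-\delta)h>\max\{c,p(Z)\}$. Hence $x(Z)=1$ and $p(X')\le1/4$.
2. $p(A_i)\le\theta<c$, so all $B_i$ are silent.
3. $p(X)\ge(1-\delta)q>1/4\ge p(X')$, so $X$ is silent.
4. $p(B_i)\ge(1-\delta)q>1/4>c$, so every $A_i$ transmits.

This gives $\mathcal T\ge k/4$.

Now allow FD, with $c_{fd}\le\rho c_{hd}$ and $c_{hd}\le q$. Suppose first that $c_{fd}\le\sigma/2$. For the jammer, FD beats both waiting and $X'\to X$ by at least
$$\beta p(X')-(1-\beta)p(X)-c_{fd}\ge\sigma-\delta-\sigma/2>0.$$
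Hence $x(X)=1$.

Suppose instead that $c_{fd}>\sigma/2$. Then both prices exceed $\sigma/(2\rho)=4h$. The controller delivers at most $g+h$ packets under any action, so it waits. Consequently
$$p(X')\ge(1-\delta)/2>q\ge\max\{c_{hd},p(X)\}.\tag{8}$$
So $X\to X'$ beats both waiting and $X'\to X$, and again $x(X)=1$.

*Part (b).* As $\beta>1/2$, we can fix $\gamma\in(0,1)$ with $\sigma:=\beta\gamma^3-(1-\beta)\gamma>0$. Choose
$$g=\gamma,\qquad h=\gamma^3,\qquad b=\frac\sigma{2\rho},\qquad q=\gamma^{1/3}b.$$

Consider an MNE of the HD game with $c_{hd}\le q$. Since $p(Z)\ge(1-\delta)\gamma^2>\gamma^3\ge p(Z')$, node $Z$ is silent. Then $p(X')\ge(1-\delta)b>q\ge\max\{c_{hd},p(X)\}$, so $x(X)=1$.

Now consider an MNE of the $\rho$-game at price $c=\gamma^{2/3}b$. Again (6) and (7) apply. For the controller, FD beats both waiting and $Z'\to Z$ by at least
$$\beta p(Z')-(1-\beta)p(Z)-\rho c\ge\sigma-\delta-\sigma/2>0.$$
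Hence $x(Z)=1$ and $p(X')\le\gamma b<c$. Also $p(A_i)\le\theta<c$. By (R1), $X$ and all $B_i$ are silent. It follows that $p(B_i)\ge(1-\delta)q>c$. Every bundle pair therefore plays $A_i\to B_i$, and $\mathcal T\ge kc$.

*Part (c).* Delete the controller from the network of part (a). Lemma 1 is unaffected, and (8) holds whenever $c_{hd}\le q$, whatever the value of $c_{fd}$. So every MNE has $\mathcal T\le C_0+12$. If only the $A_i$ transmit, (5) gives $\mathcal T\ge(1-\delta)k\ge k/2$. ∎

*Corollary 1:* Fix $\alpha,\beta,\rho$ as in Theorem 2. Over equal-length networks with at most $n$ pairs, uniformly in $n$, $\theta$ and $\varphi$,
$$\sup G_\rho=\Theta(m),\qquad\inf G_\rho=\Theta(1/m).$$

*Proof:* Theorem 1 gives one side of each estimate. For the other, assume $\varepsilon\le1/7$ and put $k=\lfloor\varepsilon m\rfloor$. If $k\ge1$, then $m>1$, so $m\le1/\theta$ and $k\theta\le\varepsilon$. Moreover $k+6\le7k\le n$ and $k\ge\varepsilon m/2$, so Theorem 2 gives the claim. If $k=0$, then $m<1/\varepsilon$, and a single pair, for which $G_\rho=2\beta$, suffices. ∎

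In part (b) the bundle itself never uses FD. The gain arises because FD makes the controller transmit from a node that would otherwise only listen, and this silences the jammer. Part (a) shows that no fixed surcharge on FD protects every network, since $\rho$ may be arbitrarily large.

### B. On Links of Unequal Length

For a fixed threshold, such as the value $\theta=4$ used in [1], Corollary 1 keeps the gain between two constants. This protection disappears when lengths differ.

*Theorem 3:* Fix $\alpha\ge2$, $\theta>0$ and $\rho\in[2,\infty)$, and let $N>0$ and $\beta=1$. Over networks with at most $n\ge2$ pairs of arbitrary lengths,
$$\sup G_\rho=\Theta(\log n),\qquad\inf G_\rho=\Theta(1/\log n).$$

*Proof:* By Theorem 1, only the examples are needed. We use the familiar equal-revenue device from posted pricing. For each level $j=1,\dots,L$, take $2^j$ copies of a small network, called a *cell*, with link length $r$ chosen so that $\varphi=2^{-j}$. Place the cells so far apart that, at every node, the product of the factors $\iota$ of all nodes in other cells is at least $1/2$.

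Within a cell of level $j$, multiply success probabilities, price and throughput by $2^j$. Write $s(v)=2^jp(v)$ and $y=2^jc$. The total throughput is the sum, over the levels, of the average normalised throughput of their cells. A cell with $y>1$ is silent in both games.

*Loss: triangular cells.* Put $\xi=2^{-L}$. Take an equiangular hexagon whose sides alternate between lengths $r$ and $rD(\xi)$. The three sides of the first kind are the pairs. Nonadjacent vertices are more than $r$ apart.

For a node $u$, let $u^+$ be the hexagon neighbour of $\bar u$ other than $u$. The map $u\mapsto u^+$ is a permutation with $u^{+++}=u$. With $\omega=1/(2(1+\theta)^3)$, we have

$$\omega\big(1-(1-\xi)x(u^+)\big)\le s(\bar u)\le1-(1-\xi)x(u^+).\tag{9}$$

In the HD game at price $0$, the six values $x(u)$ sum to at most $3$. Some $u$ thus has $x(u^+)\le1/2$, and its pair can secure throughput $\omega/2$. Every MNE therefore has $\mathcal T\ge\omega L/2$.

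In an MNE of the $\rho$-game, three cases cover all cells with $y\le1$:

- $y<\omega\xi/\rho$. By (9) and (R2), all six nodes transmit. The cell delivers at most $6\xi$.
- $\omega\xi/\rho\le y\le\xi$. The cell delivers at most $6$. At most $1+\log_2(\rho/\omega)$ levels fall in this range.
- $\xi<y\le1$. The cell delivers at most $6\rho y/\omega$. This is trivial if $\rho y\ge\omega$, so assume $\rho y<\omega$ and suppose that $s(\bar u)>\rho y$ for some $u$. Applying (R2), (R1) and (R2) in turn, together with (9), gives $x(u)=1$, $x(u^{++})=0$ and $x(u^+)=1$. Then $s(\bar u)\le\xi<y$, a contradiction. So all six success probabilities are at most $\rho y$.

Since $y$ doubles from one level to the next, summing gives, at every price,
$$\mathcal T\le6L2^{-L}+6\big(1+\log_2(\rho/\omega)\big)+12\rho/\omega=O(1).$$
Hence $G_\rho=O(1/L)$.

*Gain: ladder cells.* Put
$$\nu=\frac1{1+2^{-\alpha}\theta},\qquad M=1+\Big\lceil\frac L{1-\nu}\Big\rceil,\qquad c_0=\frac{2^{-L}}{4\rho},\qquad\xi=\frac{c_0}M.$$
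A cell has $M$ pairs $(A_i,B_i)$, with $B_i=A_i+(r,0)$ and the $A_i$ on a vertical segment of length at most $r$. Every factor within the cell is then at most $\nu$. Make the segment so short that factors between nodes on the same side are at most $\xi$, and factors between opposite sides lie in $[1/(1+\theta),\,1/(1+\theta)+\xi]$.

In the $\rho$-game at price $c_0$, let one pair per cell use FD and let all others wait. The active pair has $s\ge1/2>\rho y$ at both nodes. The others have $s\le\xi<y$ at both nodes. By (R1) and (R2) this is an equilibrium, and $\mathcal T\ge L$.

Now take any MNE of the HD game, at any price. In a given cell, let $s^*$ be the largest value of $s$, and let $S$ be the expected number of active pairs. Independence gives

$$s^*\le e^{-(1-\nu)(S-1)}.\tag{10}$$

The cell therefore delivers at most

$$Ss^*\le s^*\Big(1+\frac{\ln(1/s^*)}{1-\nu}\Big)\le\frac{2\sqrt{s^*}}{1-\nu}.\tag{11}$$

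We claim that $s^*\le4(1+\theta)y+2^{-L}$. Take a pair attaining $s^*$. It has a node $v$ with $s(v)=s^*$ and $x(v)\le1/2$: a strictly better receiver never transmits, and in case of a tie we take the node that transmits less often.

Let $w$ be the node on the side of $v$ in any other pair of the cell. The expected factors of a third pair at $v$ and at $w$ differ by at most $\xi$. Their products over all third pairs thus differ by at most $M\xi\le2^{-L}$, and the product at $v$ is at least $s^*$. At $w$, the pair of $v$ contributes an expected factor of at least $1/(2(1+\theta))$, and the other cells contribute at least $1/2$. Hence
$$s(w)\ge\frac{s^*-2^{-L}}{4(1+\theta)}.$$
If the claim failed, every pair would have a transmission of positive utility. Then $S=M$, and (10) would give $s^*\le e^{-L}$, a contradiction.

By (11), a cell with $y\le1$ delivers $O(\sqrt y+2^{-L/2})$. The sum over the levels is $O(1)$, so $G_\rho=\Omega(L)$.

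Both networks have $O(L2^L)$ pairs, so we can take $L=\Theta(\log n)$ for large $n$. For bounded $n$, a single pair suffices. ∎

These examples contain links that rarely overcome the noise, and this is unavoidable. If all $\varphi(v)$ exceed a fixed positive constant, the proof of Theorem 1 needs only a bounded number of classes.

### C. On the Limits of Network Optimality

The results above measure how far the optimality theorem of [1] can be extended. For equal lengths, the pricing rule of [1] always secures an $\Omega(1/m)$ fraction of $\mathcal T^*$. By Theorem 2(c) this order is best possible, even if the operator chooses both prices freely and then selects the equilibrium.

The benchmark in [1] is narrower than $\mathcal T^*$: all pairs use one distribution, with equal probabilities for the two HD directions. The triangular network defeats this benchmark too. If every pair tosses a fair coin between its two HD actions, (9) gives $\mathcal T\ge3\omega L/2=\Omega(\log n)$. Yet every equilibrium under the rule $c_{fd}=2\beta c_{hd}$ has $\mathcal T=O(1)$.

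## IV. CONCLUSIONS AND FUTURE WORK

Under proportional pricing with a fixed ratio $\rho\ge2\beta$, the FD gain among selfish Aloha users can be arbitrarily large or arbitrarily small. Its extremes have order $m^{\pm1}$ for equal lengths. They have order $(\log n)^{\pm1}$ for unequal lengths at a fixed threshold, with noise and perfect cancellation. These are worst-case asymptotic results, and our constants are large. It remains open to find the sharp constants at practical thresholds, the joint dependence on $n$ and $\theta$ for unequal lengths, and the equilibrium gain in random topologies.

## APPENDIX I
### Proof of Lemma 1

Put $\lambda=(1.02^{-\alpha}-1.8^{-\alpha})/2$ and $C_0=2+48\cdot2^\alpha/\lambda$. Take an MNE in which the bundle delivers more than $C_0$. Let $z_i$ be the probability that bundle pair $i$ does not wait. Then $S=\sum_iz_i>C_0/2$.

If two or more bundle pairs use FD in a slot, each of their packets succeeds with probability at most $\theta$. So FD actions contribute at most $\max\{2,2k\theta\}=2$ to the throughput of the bundle. Some bundle pair therefore plays an HD action $\bar v\to v$ with positive probability, and $c_{hd}\le p(v)$. Let $j\in\{1,2\}$ be the corner of $v$. We show that $p(Y_j')>p(v)$.

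Every bundle node $u\notin\{v,\bar v\}$ satisfies

$$\iota(u,v)\le(1-\lambda\theta)\,\iota(u,Y_j').\tag{12}$$

If $u$ is at corner $j$, this holds for small $\varepsilon$ because $\iota(u,v)\le\theta$ and $\iota(u,Y_j')\ge1-\delta$. Otherwise $d(u,v)\le1.02$ and $d(u,Y_j')\ge1.8$, so
$$\frac{\iota(u,v)}{\iota(u,Y_j')}\le\frac{1+1.8^{-\alpha}\theta}{1+1.02^{-\alpha}\theta}\le1-\lambda\theta.$$

For a bundle pair $i$ not containing $v$, let $F_i(w)$ be its expected factor in (1) at a node $w$. Under any action, its factor at $Y_j'$ is at least $1-\delta\ge1/2$. By (12),
$$F_i(v)\le F_i(Y_j')-\lambda\theta z_i/2\le F_i(Y_j')\,e^{-\lambda\theta z_i/2}.$$
At most $12$ further nodes interfere with $Y_j'$, each with a factor of at least $e^{-2^\alpha\theta}$. By independence across pairs,
$$\frac{p(Y_j')}{p(v)}\ge\exp\Big(\theta\Big[\frac{\lambda(S-1)}2-12\cdot2^\alpha\Big]\Big)>1.$$

Hence $p(Y_j')>c_{hd}$. As the bundle is active with positive probability, the argument preceding (6) gives $x(Y_j)=1$. It follows that $c_{hd}\le p(v)\le\max\{\theta,q\}=q$.

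By (6), $Y_1$ now transmits with probability one. If $X$ did too, every bundle packet would succeed with probability at most $\theta$. The bundle would then deliver at most $2k\theta\le2<C_0$, a contradiction. So $x(X)<1$. ∎

## REFERENCES

[1] A. Munari, V. G. Douros, and P. Mähönen, "On the existence and structure of mixed Nash equilibria for in-band full-duplex wireless networks," arXiv:1709.07771, 2017.

[2] Z. Tong and M. Haenggi, "Throughput analysis for full-duplex wireless networks with imperfect self-interference cancellation," *IEEE Trans. Commun.*, vol. 63, no. 11, pp. 4490–4500, 2015.

[3] N. Giatsoglou, A. Antonopoulos, E. Kartsakli, J. Vardakas, and C. Verikoukis, "Transmission policies for interference management in full-duplex D2D communication," arXiv:1611.08886, 2016.

[4] W. Afifi, M. J. Abdel-Rahman, M. Krunz, and A. B. MacKenzie, "Coexistence in wireless networks with heterogeneous self-interference cancellation capabilities," in *Proc. WiOpt*, 2016.

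[5] F.-T. Hsu and H.-J. Su, "Random access game in fading channels with capture: Equilibria and Braess-like paradoxes," arXiv:1003.0090, 2010.

[6] M. Dinitz and M. Parter, "Braess's paradox in wireless networks: The danger of improved technology," arXiv:1308.0173, 2013.

[7] M. K. Hanawal, E. Altman, and F. Baccelli, "Stochastic geometry based medium access games in wireless ad hoc networks," *IEEE J. Sel. Areas Commun.*, vol. 30, no. 11, pp. 2146–2157, 2012.

[8] E. I. Ásgeirsson and P. Mitra, "On a game theoretic approach to capacity maximization in wireless networks," arXiv:1008.1556, 2010.
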